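# A Short Proof of the Variance Theorem for Incremental Permutation Feature Importance (iPFI)

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental permutation feature importance (iPFI) explains a model on a data stream by pairing each new observation with an earlier one and smoothing the resulting loss differences at rate $\alpha$. Its main guarantee, due to Fumagalli, Muschalik, Hüllermeier and Hammer, bounds the asymptotic variance by $\mathcal O(-\alpha\log\alpha)$ for uniform sampling and by $\mathcal O(\alpha)+\mathcal O(p)$ for geometric sampling with reservoir size $1/p$. We derive both bounds in a few lines from one covariance inequality. The only property of the sampling strategy that we use is that an older observation is never more likely to be drawn than a newer one. The argument also gives more: at every time step the variance is at most $5\sigma^2\alpha/(2-\alpha)$, where $\sigma^2$ bounds the variance of a single loss difference. This is optimal up to the factor 5.

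## 1 Introduction

Models deployed on data streams need explanations that can be updated as observations arrive. Permutation feature importance (PFI; Breiman 2001) shuffles a feature across a stored dataset, so it does not directly meet this need. The iPFI estimator of Fumagalli et al. (2022, 2023) instead takes the replacement value from a random earlier observation and keeps an exponential average of the changes in loss.

The bias of iPFI follows from linearity of expectation. The difficulty lies in its variance, because reusing observations makes the averaged terms dependent. The variance theorem is Theorem 3 of Fumagalli et al. (2022), and their Theorem 5 extends it to changing models. Our theorem references and comparisons are to that version.

**Contribution.**

- We prove the variance theorem by one elementary argument that covers both sampling strategies, for static and changing models.
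- We remove the logarithm for uniform sampling and the term $\mathcal O(p)$ for geometric sampling. The bound holds at every finite time.
- We obtain the same bound for a single run of the algorithm, with independent uniform draws or with the geometric reservoir.

**Related Work.** The closest work is the original proof. It expands the variance over four indices and sorts the terms by which indices coincide. This leaves a double sum of collision probabilities, which is estimated separately for each strategy. The uniform case splits a harmonic-type sum and uses the logarithmic series. The geometric case needs a closed form for the collision probability and the limit of a nested geometric sum. We know of no shorter proof in the literature.

Later work gives $\mathcal O(\alpha)$ bounds for iSAGE (Muschalik et al. 2023a) and iPDP (Muschalik et al. 2023b). The first analysis assumes fresh independent replacement values from the true distribution, and the second evaluates each observation at grid points. Neither treats the dependence caused by resampling the stream.

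Like the original proof, we use the classical fact that terms of a U-statistic with disjoint indices are independent (Hoeffding 1948). Counting overlaps is also the standard approach to incomplete U-statistics (Blom 1976), whose variance Miglioli and Awan (2025) bound in terms of the largest number of uses of one observation. Our simplification is to charge each overlap to the *later* of the two time steps. The charges are then bounded by that step's sampling probabilities, which sum to one.

## 2 Global Feature Importance

Let $h:\mathscr X\to\mathscr Y$ be a measurable model, with errors measured in a norm $\|\cdot\|$. Fix a set $S$ of features, with complement $\bar S$. PFI uses $S=\{j\}$, but nothing below depends on this choice, and we omit $S$ from the notation for importance values. For observations $z=(x,y)$ and $z'=(x',y')$, the loss difference is

$$
f(z,z'):=\|h(x^{(\bar S)},x'^{(S)})-y\|-\|h(x)-y\|.
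$$

The *feature importance* (FI) is $\phi(h):=\mathbb E[f(Z,Z')]$, where $Z,Z'$ are independent draws from the data distribution. All loss differences are assumed integrable.

**Permutation Feature Importance (PFI).** On a batch $z_1,\dots,z_N$, PFI is based on $\frac1N\sum_n f(z_n,z_{\varphi(n)})$ for a uniformly random permutation $\varphi$. Each $\varphi(n)$ is uniform and $f(z,z)=0$, so the expectation over $\varphi$ is $N^{-2}\sum_{n\ne m}f(z_n,z_m)$. Multiplying by $N/(N-1)$ gives the model reliance U-statistic of Fisher, Rudin and Dominici (2019). This is Theorem 1 of Fumagalli et al. (2022).

## 3 Incremental Permutation Feature Importance

Let $Z_0,Z_1,\dots$ be iid observations and let $(h_s)$ be a fixed sequence of models, with loss differences $f_s$. Write

$$
F_{s,r}:=f_s(Z_s,Z_r)\qquad(0\le r<s).
$$

At each time $s\ge t_0\ge1$, a sampling strategy selects an index $\varphi_s\in\{0,\dots,s-1\}$. The sequence $\varphi=(\varphi_s)$ is independent of the data, and $p_{s,r}:=\mathbb P(\varphi_s=r)$. For $\alpha\in(0,1)$, the estimator is

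$$
\textbf{iPFI:}\qquad \hat\phi_t:=(1-\alpha)\hat\phi_{t-1}+\alpha F_{t,\varphi_t},\qquad \hat\phi_{t_0-1}:=0 .
$$

The guarantees of Fumagalli et al. concern the *expected iPFI* $\bar\phi_t:=\mathbb E_\varphi[\hat\phi_t]$, which is still random through the data. Unrolling the recursion gives

$$
\bar\phi_t=\sum_{s=t_0}^t w_s\bar\lambda_s,\qquad
w_s:=\alpha(1-\alpha)^{t-s},\qquad
\bar\lambda_s:=\sum_{r=0}^{s-1}p_{s,r}F_{s,r}. \tag{1}
$$

These are the weights used in the original proofs. The original definition starts from $\hat\phi_{t_0}:=F_{t_0,\varphi_{t_0}}$ instead, and our asymptotic variance bounds cover both initializations.

### 3.1 Incremental Sampling Strategies $\varphi$

Call a strategy *monotone* if, for every $s\ge t_0$,

$$
p_{s,0}\le p_{s,1}\le\dots\le p_{s,s-1}. \tag{2}
$$

**Uniform Sampling.** Here $p_{s,r}=1/s$, so (2) holds with equality.

**Geometric Sampling.** A reservoir initially holds the first $t_0=L$ observations. At each step one entry is drawn uniformly. Then an independently and uniformly chosen entry is overwritten by the new observation. With $p:=1/L$,

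$$
p_{s,r}=p(1-p)^{\,s-\max(r+1,\,t_0)} .
$$

The exponent is non-increasing in $r$, so (2) holds.

### 3.2 Theoretical Results of Estimation Quality

We state the results here and prove them in the supplement. Theorems 2 and 4 are the variance results. Theorems 1 and 3 are the bias results of Fumagalli et al., which we include with essentially their proofs to make the error analysis complete.

**Static Model.** First let $h_t\equiv h$.

**Theorem 1 (Bias for static Model).** *For every sampling strategy,*

$$
\phi(h)-\mathbb E[\bar\phi_t]=(1-\alpha)^{t-t_0+1}\phi(h).
$$

**Theorem 2 (Variance for static Model).** *Suppose $\sigma^2:=\mathbb V[f(Z_1,Z_0)]<\infty$. For every monotone strategy and every $t\ge t_0$,*

$$
\mathbb V[\bar\phi_t]\le 5\sigma^2\,\frac{\alpha}{2-\alpha}.
$$

*Under either initialization, the same bound holds for $\limsup_{t\to\infty}\mathbb V[\bar\phi_t]$ and for the variance of any limit in distribution of $\bar\phi_t$.*

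The bound is at most $5\sigma^2\alpha$, and $\alpha\le-\alpha\log\alpha$ for $\alpha\le1/e$. Theorem 2 therefore implies both original rates:

$$
\text{Uniform: }\ \mathcal O(-\alpha\log\alpha),\qquad
\text{Geometric: }\ \mathcal O(\alpha)+\mathcal O(p).
$$

The original theorem is written for $\mathbb V[\lim_t\bar\phi_t]$, while its proof estimates $\limsup_t\mathbb V[\bar\phi_t]$. Theorem 2 covers both readings.

**Changing Model.** Now let $h_s$ vary with $s$. For independent feature vectors $X,X'$, measure the change by

$$
\begin{aligned}
\Delta(h_s,h_t)&:=\mathbb E\|h_s(X)-h_t(X)\|,\\
\Delta_S(h_s,h_t)&:=\mathbb E\|h_s(X^{(\bar S)},X'^{(S)})-h_t(X^{(\bar S)},X'^{(S)})\|.
\end{aligned}
$$

**Theorem 3 (Bias for changing Model).** *Let $\delta$ and $\delta_S$ bound $\Delta(h_s,h_t)$ and $\Delta_S(h_s,h_t)$, respectively, over $t_0\le s\le t$. Then*

$$
|\mathbb E[\bar\phi_t]-\phi(h_t)|\le\delta+\delta_S+(1-\alpha)^{t-t_0+1}|\phi(h_t)|.
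$$

**Theorem 4 (Variance for changing Model).** *Suppose $\mathbb V[F_{s,r}]\le\sigma_{\max}^2$ for all $s\ge t_0$ and $r<s$. Then the conclusions of Theorem 2 hold with $\sigma_{\max}^2$ in place of $\sigma^2$.*

The original hypothesis bounds all covariances of the $F_{s,r}$ by $\sigma^2_{\max}$, and so implies ours. The original proof also treats the models as fixed, since it takes terms with disjoint indices to be uncorrelated. Example B shows that the conclusion can fail if the models depend arbitrarily on the stream.

The argument extends to the estimator that is actually computed.

**Corollary 5 (Variance of a single Run).** *Under the hypothesis of Theorem 4, suppose that the $\varphi_s$ are independent draws from a monotone strategy, or are generated by the geometric reservoir. Then $\mathbb V[\hat\phi_t]\le5\sigma_{\max}^2\,\alpha/(2-\alpha)$ for every $t\ge t_0$.*

**Summary.** With the usual conversion $\alpha=2/(N+1)$ to a window size $N$, the variance bound equals $5\sigma_{\max}^2/N$. If $b_t$ is the absolute bias and $\epsilon>b_t$, Chebyshev's inequality gives

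$$
\mathbb P\big(|\bar\phi_t-\phi(h_t)|>\epsilon\big)\le\frac{5\sigma_{\max}^2}{N(\epsilon-b_t)^2}.
$$

Both strategies thus attain the $\mathcal O(1/N)$ rate of batch PFI, whatever the reservoir size.

## 4 Examples

Two examples show the limits of these results. In both, $X_s=(U_s,U_s)$ with $U_s$ uniform on $[0,1]$, $S=\{2\}$, and $g(x):=\mathbf 1\{x^{(1)}\ne x^{(2)}\}$. Thus $g$ is 0 on every observation and almost surely 1 after a replacement. The sampling strategy is arbitrary.

### Example A: Sharpness of the Rate

Take $h_s\equiv g$ and let $Y_s$ be uniform on $\{0,1\}$. Then $F_{s,r}=1-2Y_s$ almost surely. Hence $\sigma^2=1$ and

$$
\mathbb V[\bar\phi_t]=\sum_{s=t_0}^t w_s^2\longrightarrow\frac{\alpha}{2-\alpha}.
$$

So Theorem 2 is optimal up to the factor 5.

Moreover, $\bar\phi_t-(1-\alpha)\bar\phi_{t-1}=\alpha(1-2Y_t)$ does not converge in probability, so neither does $\bar\phi_t$. This is why Theorem 2 refers to limits in distribution.

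### Example B: Models that Depend on the Stream

Take $Y_s\equiv0$ and $h_s:=Bg$ for $s\ge1$, where $B:=\mathbf 1\{U_0\le1/2\}$. Then $F_{s,r}=B$ almost surely, so all covariances equal $1/4$. Nevertheless, $\mathbb V[\bar\phi_t]\to1/4$ for every $\alpha$. For models trained on the stream, bounded covariances alone therefore imply neither our rate nor the original ones.

## 5 Conclusion and Future Work

The variance theorem for iPFI follows from one property shared by uniform and geometric sampling: neither favors older observations. This property replaces the collision probabilities and the separate asymptotic calculations of the original proof, and it yields the optimal order $\alpha$ at all times. A natural next question is which stability conditions on an online learner preserve this rate when the model is trained on the stream being explained.

## References

- Blom, G. 1976. Some properties of incomplete U-statistics. *Biometrika* 63: 573–580.
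- Breiman, L. 2001. Random forests. *Machine Learning* 45: 5–32.
- Fisher, A.; Rudin, C.; and Dominici, F. 2019. All models are wrong, but many are useful: Learning a variable's importance by studying an entire class of prediction models simultaneously. *Journal of Machine Learning Research* 20(177): 1–81.
- Fumagalli, F.; Muschalik, M.; Hüllermeier, E.; and Hammer, B. 2022. Incremental permutation feature importance (iPFI): Towards online explanations on data streams. arXiv:2209.01939.
- Fumagalli, F.; Muschalik, M.; Hüllermeier, E.; and Hammer, B. 2023. Journal version of the preceding paper. *Machine Learning* 112: 4863–4903.
- Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19: 293–325.
- Miglioli, C.; and Awan, J. 2025. Incomplete U-statistics of equireplicate designs: Berry-Esseen bound and efficient construction. arXiv:2510.20755.
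- Muschalik, M.; Fumagalli, F.; Hammer, B.; and Hüllermeier, E. 2023a. iSAGE: An incremental version of SAGE for online explanation on data streams. arXiv:2303.01181.
- Muschalik, M.; Fumagalli, F.; Jagtani, R.; Hammer, B.; and Hüllermeier, E. 2023b. iPDP: On partial dependence plots in dynamic modeling scenarios. arXiv:2306.07775.

# Technical Supplement

## A Proofs

### Proof of Theorem 1 (Bias for static Model)

For $r<s$, the observations $Z_s$ and $Z_r$ are independent, so $\mathbb E[F_{s,r}]=\phi(h_s)$. By (1),

$$
\mathbb E[\bar\phi_t]=\sum_{s=t_0}^t w_s\,\phi(h_s),\qquad\text{where}\qquad\sum_{s=t_0}^t w_s=1-(1-\alpha)^{t-t_0+1}. \tag{3}
$$

Set $h_s\equiv h$. ∎

### Proof of Theorem 2 (Variance for static Model)

We prove a statement that also covers changing models and other weights.

**Proposition.** *Suppose that (2) holds, that $\mathbb V[F_{s,r}]\le\sigma^2$ for all $t_0\le s\le t$ and $r<s$, and that $0\le w_{t_0}\le\dots\le w_t$. Then*

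$$
\mathbb V\Big[\sum_{s=t_0}^t w_s\bar\lambda_s\Big]\le5\sigma^2\sum_{s=t_0}^t w_s^2 .
$$

*Proof.* By Cauchy–Schwarz, any two of the $F_{s,r}$ have covariance at most $\sigma^2$. Since $\bar\lambda_s$ is a convex combination of them, $\mathbb V[\bar\lambda_s]\le\sigma^2$.

Let $t_0\le u<s$ and $v<u$. The term $F_{s,r}$ is independent of $F_{u,v}$ unless $r\in\{u,v\}$. Hence, by (2),

$$
\operatorname{cov}(\bar\lambda_s,F_{u,v})\le\sigma^2(p_{s,u}+p_{s,v})\le2\sigma^2p_{s,u}.
$$

Averaging over $v$ with weights $p_{u,v}$ gives $\operatorname{cov}(\bar\lambda_s,\bar\lambda_u)\le2\sigma^2p_{s,u}$. Since $w_u\le w_s$ and $\sum_u p_{s,u}\le1$,

$$
\begin{aligned}
\mathbb V\Big[\sum_s w_s\bar\lambda_s\Big]
&=\sum_s w_s^2\,\mathbb V[\bar\lambda_s]+2\sum_s\sum_{u<s}w_sw_u\operatorname{cov}(\bar\lambda_s,\bar\lambda_u)\\
&\le\sigma^2\sum_s w_s^2\Big(1+4\sum_{u<s}p_{s,u}\Big)
\le5\sigma^2\sum_s w_s^2,
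\end{aligned} \tag{4}
$$

where $s$ and $u$ range over $\{t_0,\dots,t\}$. ∎

The weights in (1) increase with $s$ and satisfy

$$
\sum_s w_s^2\le\alpha^2\sum_{k\ge0}(1-\alpha)^{2k}=\frac{\alpha}{2-\alpha}.
$$

This proves the bound for every $t$, and hence for the limit superior.

If $\bar\phi_t\to\xi$ in distribution, possibly along a subsequence, take independent copies $\bar\phi_t'$ and $\xi'$. Fatou's lemma for convergence in distribution gives, along that subsequence,

$$
2\mathbb V[\xi]=\mathbb E[(\xi-\xi')^2]\le\liminf_t\mathbb E[(\bar\phi_t-\bar\phi_t')^2]=2\liminf_t\mathbb V[\bar\phi_t].
$$

Finally, the other initialization adds $(1-\alpha)^{t-t_0+1}\bar\lambda_{t_0}$ to $\bar\phi_t$. This term tends to 0 in $L^2$, so it changes neither asymptotic statement. ∎

*Remark.* The argument also recovers the general Proposition 2 of Fumagalli et al. (2022). That result assumes $p_{s,v}\le p_{u,v}$ for $v<u<s$ in place of (2), and its proof likewise uses non-decreasing weights. Averaging over $v$ then gives $\operatorname{cov}(\bar\lambda_s,\bar\lambda_u)\le\sigma^2(p_{s,u}+\sum_v p_{u,v}^2)$. Inserting this into the first line of (4) yields their bound, with its constant 4 replaced by 3.

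### Proof of Theorem 3 (Bias for changing Model)

The reverse triangle inequality, applied to each of the two losses, gives

$$
|\phi(h_s)-\phi(h_t)|\le\Delta_S(h_s,h_t)+\Delta(h_s,h_t)\le\delta_S+\delta.
$$

By (3),

$$
\mathbb E[\bar\phi_t]-\phi(h_t)=\sum_{s=t_0}^t w_s\big(\phi(h_s)-\phi(h_t)\big)-(1-\alpha)^{t-t_0+1}\phi(h_t).
$$

Take absolute values and use $\sum_s w_s\le1$. ∎

### Proof of Theorem 4 (Variance for changing Model)

The Proposition allows $f_s$ to depend on $s$. The proof of Theorem 2 therefore applies verbatim with $\sigma^2=\sigma_{\max}^2$. ∎

### Proof of Corollary 5 (Variance of a single Run)

Put $\hat\lambda_s:=F_{s,\varphi_s}$. The conditional mean $\mathbb E[\hat\lambda_s\mid\varphi]=\phi(h_s)$ is constant, so the covariances of the $\hat\lambda_s$ are the averages of their conditional covariances given $\varphi$. Thus $\mathbb V[\hat\lambda_s]\le\sigma_{\max}^2$ and, for $t_0\le u<s$,

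$$
\operatorname{cov}(\hat\lambda_s,\hat\lambda_u)\le\sigma_{\max}^2\,\mathbb P(\varphi_s\in\{u,\varphi_u\})=\sigma_{\max}^2\big(p_{s,u}+\mathbb P(\varphi_s=\varphi_u)\big).
$$

For independent draws, (2) gives

$$
\mathbb P(\varphi_s=\varphi_u)=\sum_{v<u}p_{u,v}\,p_{s,v}\le p_{s,u}.
$$

For the geometric reservoir, the entry drawn at time $u$ must survive the replacements at times $u,\dots,s-1$ and then be drawn again. Therefore

$$
\mathbb P(\varphi_s=\varphi_u)=p(1-p)^{s-u}\le p_{s,u}.
$$

In both cases $\operatorname{cov}(\hat\lambda_s,\hat\lambda_u)\le2\sigma_{\max}^2\,p_{s,u}$, and (4) applies with $\hat\lambda$ in place of $\bar\lambda$. ∎
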